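# A SHORT PROOF OF THE MOSCO STABILITY OF PROXIMAL MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Butnariu and Resmerita on the Mosco stability of proximal mappings relative to a Legendre function $f$ on a reflexive Banach space. Let $\varphi_n$ and $\varphi$ be lower semicontinuous convex functions, each bounded from below on $\operatorname{dom}f$ and finite somewhere in its interior. Suppose that $\varphi_n\to\varphi$ in the sense of Mosco and that $\xi_n\to\xi$ in $\operatorname{int}\operatorname{dom}f^*$. We show directly that the envelope values converge and that the Bregman distance between $\operatorname{Prox}^f_{\varphi_n}(\xi_n)$ and $\operatorname{Prox}^f_\varphi(\xi)$ tends to zero. Weak convergence follows, and so does strong convergence when $f$ is totally convex. The argument needs none of the three alternative conditions of the original theorem, and no lower bound uniform in $n$.

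*Mathematics Subject Classification.* Primary 52A41; Secondary 49K40, 90C31.

*Key words and phrases.* Bregman distance, Legendre function, Mosco convergence, proximal mapping, total convexity.

## 1. Preliminaries

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $f:X\to(-\infty,+\infty]$ is a proper, lower semicontinuous, convex function which is Legendre in the sense of [3, Definition 5.2]. Its Fenchel conjugate is $f^*$, and we put
$$U=\operatorname{int}\operatorname{dom}f,\qquad U^*=\operatorname{int}\operatorname{dom}f^*.$$
We use the following standard facts (see [3, Section 5] and [14, Proposition 3.3]). The functions $f$ and $f^*$ are continuous and Gâteaux differentiable on the nonempty sets $U$ and $U^*$, respectively. The function $f$ is strictly convex on $U=\operatorname{dom}\partial f$, and $\nabla f:U\to U^*$ is a bijection with inverse $\nabla f^*$.

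For $\xi\in X^*$ and $y\in X$, let
$$W^f(\xi,y)=f(y)-\langle\xi,y\rangle+f^*(\xi).$$
This quantity is nonnegative by the definition of $f^*$. For $x\in U$, the *Bregman distance* and the *modulus of total convexity* are
$$D^f(y,x)=W^f(\nabla f(x),y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
$$\nu_f(x,t)=\inf\{D^f(y,x):\|y-x\|=t\}.$$
One calls $f$ *totally convex at* $x$ if $\nu_f(x,t)>0$ for every $t>0$, and *totally convex* if this holds at every $x\in U$.

Let $\mathcal F_f$ be the class of lower semicontinuous convex functions $\varphi:X\to(-\infty,+\infty]$ which are finite at some point of $U$ and bounded from below on $\operatorname{dom}f$. The *envelope* of $\varphi\in\mathcal F_f$ is
$$\operatorname{Env}^f_\varphi(\xi)=\inf\{\varphi(y)+W^f(\xi,y):y\in X\}.\tag{1.1}$$
The proximal mapping is defined by the next result, which is known (see [4, Propositions 3.22 and 3.23] and [10, Proposition 2.6]). We recall the usual argument for completeness.

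**Proposition 1.1.** *If $\varphi\in\mathcal F_f$ and $\xi\in U^*$, then the infimum in (1.1) is attained at exactly one point $x=:\operatorname{Prox}^f_\varphi(\xi)$. This point satisfies*
$$x\in U\quad\text{and}\quad \xi-\nabla f(x)\in\partial\varphi(x).\tag{1.2}$$

*Proof.* The function $W^f(\xi,\cdot)=D^f(\cdot,\nabla f^*(\xi))$ has bounded sublevel sets by Lemma 2.2(i) below, which concerns $f$ alone. Since $\varphi$ is bounded from below on $\operatorname{dom}f$, the proper, lower semicontinuous, convex function $\varphi+W^f(\xi,\cdot)$ also has bounded sublevel sets. By reflexivity it has a minimizer. As $f$ is continuous at a point of $\operatorname{dom}\varphi\cap U$, the sum rule $\partial(\varphi+f)=\partial\varphi+\partial f$ holds, and it gives (1.2) for every minimizer. Strict convexity of $f$ on $U$ gives uniqueness. □

Following Mosco [13], we write $\text{M-lim}_{n\to\infty}\varphi_n=\varphi$ when two conditions hold:

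(M1) $\liminf_k\varphi_{n_k}(v_k)\ge\varphi(v)$ whenever $n_1<n_2<\cdots$ and $v_k\to v$ weakly;

(M2) each $u\in X$ is the strong limit of a sequence $\{u_n\}$ with $\varphi_n(u_n)\to\varphi(u)$.

The stability problem asks whether $\operatorname{Prox}^f_{\varphi_n}(\xi_n)$ approaches $\operatorname{Prox}^f_\varphi(\xi)$ when $\text{M-lim}_{n\to\infty}\varphi_n=\varphi$ and $\xi_n\to\xi$. For Moreau's proximal mapping this is classical (see Attouch [2, Theorem 3.26]). For projections relative to $f$, where the functions are indicators of convex sets, it was studied in [12], [15] and [6].

Butnariu and Resmerita [7, Theorem 2.1] treated functions in $\mathcal F_f$. They assume that the $\varphi_n$ have a common lower bound and that one of the following holds:

(a) $\xi_n=\xi$ for all $n$;

(b) $f(y)/\|y\|\to\infty$ as $\|y\|\to\infty$;

(c) $f$ is uniformly convex on bounded sets.

They obtain weak convergence of the proximal points and convergence of the envelope values. They also show that these two conclusions imply strong convergence when $f$ is totally convex. Later, Butnariu, Resmerita and Sabach [8] proved stability for coercive $f$ when $\{\varphi_n^*(\xi_n)\}$ is bounded from above.

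The proof in [7] bounds the proximal points by a different method in each of the three cases. It then identifies their weak cluster points and passes to the limit in the envelopes, once for (a) and once for (b) and (c). Only at the end does it deduce that the Bregman distances tend to zero.

Our aim is to show that this last fact is easy to prove first, and that the cases then disappear. Section 2 contains the proof, which yields the theorem of [7] without (a), (b), (c) and without the common lower bound. Section 3 gives two consequences.

## 2. Stability of the proximal mappings under Mosco convergence

The following statement contains every assertion of [7, Theorem 2.1].

**Theorem 2.1.** *Let $f$ be a Legendre function on the reflexive Banach space $X$. Suppose that $\varphi,\varphi_n\in\mathcal F_f$ satisfy $\text{M-lim}_{n\to\infty}\varphi_n=\varphi$, and that $\xi,\xi_n\in U^*$ satisfy $\xi_n\to\xi$ strongly. Put*
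$$x_n=\operatorname{Prox}^f_{\varphi_n}(\xi_n),\qquad x=\operatorname{Prox}^f_\varphi(\xi).$$
*Then*
$$\lim_{n\to\infty}D^f(x_n,x)=0,\qquad \lim_{n\to\infty}\operatorname{Env}^f_{\varphi_n}(\xi_n)=\operatorname{Env}^f_\varphi(\xi),\tag{2.1}$$
*and $x_n\to x$ weakly. If $f$ is totally convex at $x$, then $x_n\to x$ strongly.*

The proof consists of two lemmas. The first collects known properties of $f$. Part (i) is due to Moreau and Rockafellar (see [16]), part (ii) is Šmulian's argument in its form for convex functions (see [1]), and for part (iii) see [5] and [15].

**Lemma 2.2.** *Let $x\in U$.*

(i) *The sublevel sets of $D^f(\cdot,x)$ are bounded.*

(ii) *If $D^f(y_n,x)\to0$, then $y_n\to x$ weakly.*

(iii) *If $D^f(y_n,x)\to0$ and $f$ is totally convex at $x$, then $y_n\to x$ strongly.*

*Proof of Lemma 2.2.* Let $p=\nabla f(x)$, $\zeta\in X^*$ and $t>0$. The inequality $W^f(p+t\zeta,y)\ge0$ reads
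$$\langle\zeta,y\rangle\le\frac{D^f(y,x)}{t}+\frac{f^*(p+t\zeta)-f^*(p)}{t}.\tag{2.2}$$
As $t\downarrow0$, the last quotient tends to $\langle\zeta,\nabla f^*(p)\rangle=\langle\zeta,x\rangle$. In particular it is finite for small $t$. So every $\zeta$ is bounded from above on each sublevel set, and the uniform boundedness principle gives (i).

Taking $y=y_n$ in (2.2), letting $n\to\infty$ and then $t\downarrow0$, we get $\limsup_n\langle\zeta,y_n\rangle\le\langle\zeta,x\rangle$. Applied to $\pm\zeta$, this gives (ii).

The function $D^f(\cdot,x)$ is convex, nonnegative and zero at $x$, so it is nondecreasing along rays from $x$. Hence $\|y-x\|\ge t$ implies $D^f(y,x)\ge\nu_f(x,t)$, which gives (iii). □

By (ii) and (iii), only (2.1) remains to be proved.

**Lemma 2.3.** *Under the hypotheses of Theorem 2.1, the relations (2.1) hold.*

*Proof of Lemma 2.3.* Consider the convex functions
$$d(y)=D^f(y,x),\qquad g_n(y)=\varphi_n(y)-\varphi(x)-\langle\xi_n-\nabla f(x),y-x\rangle.$$
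Expanding the definitions, we have
$$\varphi_n(y)+W^f(\xi_n,y)=g_n(y)+d(y)+\big[\varphi(x)+W^f(\xi_n,x)\big],\qquad y\in X.\tag{2.3}$$
The bracket is finite and independent of $y$, so $x_n$ minimizes $g_n+d$.

By (M2), choose $u_n\to x$ with $\varphi_n(u_n)\to\varphi(x)$. Then $g_n(u_n)\to0$, and $d(u_n)\to0$ because $f$ is continuous at $x\in U$. Discarding finitely many indices, we may assume that $u_n\in U$ and $d(u_n)<1$.

Put $y_n=x_n$ if $d(x_n)\le1$. Otherwise, let $y_n$ be a point of the segment $[u_n,x_n]$ with $d(y_n)=1$. Such a point exists because the segment lies in $U$, where $d$ is continuous. Since $x_n$ minimizes the convex function $g_n+d$ and $y_n\in[u_n,x_n]$,
$$g_n(y_n)+d(y_n)\le g_n(u_n)+d(u_n)\longrightarrow0.\tag{2.4}$$

As $d(y_n)\le1$, the sequence $\{y_n\}$ is bounded by Lemma 2.2(i). Take a subsequence along which $g_n(y_n)$ tends to its lower limit and $y_n$ converges weakly, say to $v$. By (M1), the strong convergence $\xi_n\to\xi$, and (1.2),
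$$\liminf_{n\to\infty}g_n(y_n)\ge\varphi(v)-\varphi(x)-\langle\xi-\nabla f(x),v-x\rangle\ge0.\tag{2.5}$$

Since $d\ge0$, (2.4) and (2.5) force $g_n(y_n)\to0$ and $d(y_n)\to0$. In particular, for large $n$ we have $d(y_n)<1$, and therefore $y_n=x_n$. Thus $g_n(x_n)\to0$ and $D^f(x_n,x)=d(x_n)\to0$. Finally, (2.3) at $y=x_n$ and the continuity of $f^*$ at $\xi$ give
$$\operatorname{Env}^f_{\varphi_n}(\xi_n)\longrightarrow\varphi(x)+W^f(\xi,x)=\operatorname{Env}^f_\varphi(\xi).$$
This proves the lemma, and with it Theorem 2.1. □

**Remark 2.4.** The ingredients of this proof are familiar. Comparison with a sequence supplied by (M2) is the standard method of [13] and [2]. Formula (2.3) is a form of the three-point identity of Chen and Teboulle [9]. The same expansion, at $y=x_n$ and with the subgradient (1.2), appears in the proof of [7, Lemma 2.4], where weak convergence and convergence of the envelopes are already known. Moving a minimizer back along a segment is a common device for convex problems (see, for instance, [11]).

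The simplification comes from noticing that (2.5) holds whatever the cluster point $v$ is, so that $v$ need not be identified. The inequality can therefore be used at the outset, on points $y_n$ which are bounded by construction. In [7], conditions (a), (b), (c) and the common lower bound serve only to bound $\{x_n\}$ in advance, and that step is no longer needed.

## 3. Consequences of Theorem 2.1

If a closed convex set $K$ meets $U$, then its indicator function $\iota_K$ belongs to $\mathcal F_f$, and $\operatorname{Proj}^f_K:=\operatorname{Prox}^f_{\iota_K}$ is the projection onto $K$ relative to $f$. For indicator functions, Theorem 2.1 removes conditions (a), (b), (c) from the stability result for projections in [7, Corollary 3.3].

**Corollary 3.1.** *Let $K$ and $K_n$ be closed convex sets meeting $U$, with $\text{M-lim}_{n\to\infty}\iota_{K_n}=\iota_K$, and let $\xi_n\to\xi$ strongly, with $\xi_n,\xi\in U^*$. Then $\operatorname{Env}^f_{\iota_{K_n}}(\xi_n)\to\operatorname{Env}^f_{\iota_K}(\xi)$, and $\operatorname{Proj}^f_{K_n}(\xi_n)\to\operatorname{Proj}^f_K(\xi)$ weakly. The projections converge strongly if $f$ is totally convex.*

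Total convexity, in contrast, cannot be removed from Theorem 2.1.

**Corollary 3.2.** *Let $x\in U$. The function $f$ is totally convex at $x$ if and only if $x_n\to x$ strongly for all data $\varphi_n,\varphi,\xi_n,\xi$ as in Theorem 2.1 with $\operatorname{Prox}^f_\varphi(\xi)=x$.*

*Proof.* One implication is part of Theorem 2.1. For the other, suppose that $\nu_f(x,t)=0$ for some $t>0$. For $n\ge1$, choose $z_n$ with $\|z_n-x\|=t$ and $D^f(z_n,x)\le1/n$. Let $\xi_n=\xi=\nabla f(x)$ and $\varphi=\iota_{\{x\}}$, and define
$$\varphi_n\big(x+s(z_n-x)\big)=-2s/n,\qquad 0\le s\le1,$$
with $\varphi_n=+\infty$ outside $[x,z_n]$. These functions belong to $\mathcal F_f$, and $\operatorname{Prox}^f_\varphi(\xi)=x$.

By Lemma 2.2(ii), $z_n\to x$ weakly, so any points chosen from the segments $[x,z_n]$ also converge weakly to $x$. Together with $\varphi_n\ge-2/n$, this gives (M1). Constant sequences then give (M2).

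Write $x_n=x+s_n(z_n-x)$. Comparing the minimizer $x_n$ with $z_n$, we find
$$-2s_n/n\le\varphi_n(x_n)+D^f(x_n,x)\le\varphi_n(z_n)+D^f(z_n,x)\le-1/n.$$
Hence $s_n\ge1/2$, and $\|x_n-x\|\ge t/2$ for all $n$. □
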